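# Outvoting Corrupt Agents in Federated Learning: Exact Thresholds for Easy, Hard and Impossible

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-voting defenses in federated learning, such as the robust learning rate, trust a direction only when enough agents ask for it. A minimal goal for such a defense is a final model with no weight that all honest agents want to move the same way. We determine when any protocol can meet this goal, for strongly convex losses with condition number $\kappa$ and arbitrarily non-i.i.d. data. Let $F<1/2$ be the fraction of corrupt agents, $d$ the dimension, and $F^*=4\kappa/(\kappa+1)^2$. For $F<F^*/2$, a lightweight defense succeeds at a dimension-free linear rate against every attack. For $F^*/2<F<F^*$, the goal remains achievable but costs $2^{\Theta(d)}$ bits of communication, even at constant accuracy and with unlimited local computation. For $F\ge F^*$, it is impossible. The breakdown point of efficient protocols is therefore exactly half of the information-theoretic threshold $F^*$.

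## 1 Introduction

In *federated learning* (FL), a server trains a model from updates that agents compute on private data. The server cannot inspect these data, so a few corrupt agents can pull the model toward parameters of their choice, for instance to plant a backdoor.

Ozdayi, Kantarcioglu and Gel (2021) proposed to counter this with a vote in every dimension. Their *robust learning rate* (RLR) follows the aggregated update only where the agents' signs agree by a margin $\theta$. They argue that, with few enough corrupt agents, the model moves to where the honest agents want it, and they leave the effect of non-i.i.d. data for future work. Their convergence bound assumes that each vote passes with probability above $3/4$. It therefore does not cover the end of training, when the votes split.

In this work, we ask whether such a vote can be brought to a conclusion at all. Can the server find a model to which the honest agents have no unanimous objection in any dimension? We answer this for strongly convex losses and for all protocols, whether or not they vote. The answer has three regimes with exact boundaries. The middle one appears already with three agents and condition number 4. There, every agent can minimize its own loss in a few steps and an acceptable model exists, yet finding one takes exponential communication.

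Section 2 reviews earlier work, and Section 3 states the result. Section 4 works through examples, Section 5 discusses the scope, and Section 6 concludes. Proofs are in the appendices.

## 2 Background

**Federated Learning.** There are $K$ agents, and agent $k$ has a loss $f_k:\mathbb R^d\to\mathbb R$. In round $t$, the server broadcasts $w_t$ and receives updates $\Delta_t^k$. An unknown set of $b$ agents is corrupt, where $1\le b<K/2$. We write $F=b/K$ and let $H$ be the set of the other $K-b$ agents. Norms are Euclidean unless marked otherwise.

**Robust Learning Rate.** RLR uses learning rate $\eta$ in dimension $i$ if $|\sum_k\operatorname{sgn}\Delta^k_{t,i}|\ge\theta$, and $-\eta$ otherwise. It builds on majority-vote signSGD (Bernstein et al. 2019). The largest threshold that a unanimous honest vote is sure to pass is
$$\theta=K-2b,$$
and we use this value throughout. Conversely, if no vote is zero, a dimension passes only when $K-b$ agents agree. For all the server knows, these are the honest ones.

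**Robust Aggregation Methods.** With non-i.i.d. data, the minimizer of the average honest loss cannot be recovered. Most analyses therefore prove convergence to a neighborhood whose size reflects the heterogeneity (Liu, Gupta and Vaidya 2021; Kuwaranancharoen and Sundaram 2023). Allouah et al. (2023) give tight errors and a breakdown point in terms of gradient-dissimilarity constants. Inside such a neighborhood, the honest agents may still object unanimously.

The closest exact guarantee is due to Su and Vaidya (2015). For $d=1$, they reach a minimizer of a weighted average of honest losses. In higher dimensions, even choosing a point in the convex hull of honest vectors requires $K>(d+1)b$ (Vaidya and Garg 2013). The usual substitute is *box validity*, which asks that each coordinate lie in the honest range (see Cambus and Melnyk 2023). Our goal is box validity for gradients, and for $d=1$ it is the weighted-average guarantee above.

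**Voting Equilibria and Fixed Points.** Points that survive a majority vote on each coordinate were studied by Kramer (1972) and Shepsle (1979), who obtained them from fixed-point theorems. Finding Brouwer fixed points takes exponentially many queries (Hirsch, Papadimitriou and Vavasis 1989). It also takes exponential two-party communication (Göös and Rubinstein 2018; Ganor, Karthik and Pálvölgyi 2021). Our main step embeds a multi-party version of that problem into strongly convex losses, at the smallest condition numbers for which this is possible.

## 3 Breakdown Points of the Vote

**Honest Objections.** Define the *objection* $U_H(w)\in\mathbb R^d$ by
$$U_H(w)_i=\text{the point of }\Big[\min_{k\in H}\partial_if_k(w),\ \max_{k\in H}\partial_if_k(w)\Big]\text{ nearest to }0 .$$
It is nonzero exactly in the dimensions where all honest agents vote for the same direction. The server wants $\|U_H(w)\|\le\varepsilon$ without knowing $H$.

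This is a weak demand. Every minimizer of a weighted average of honest losses has zero objection. Moreover, $\langle\nabla f_k,U_H\rangle\ge\|U_H\|^2$ for all $k\in H$. If gradients are $L$-Lipschitz, the step $-U_H/L$ therefore lowers *every* honest loss by at least $\|U_H\|^2/(2L)$.

**Assumption 1** Each honest loss is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

**Assumption 2** The server knows $\mu$, $L$ and a bound on the honest values of $\|\nabla f_k(0)\|$.

**Assumption 3** Corrupt agents may collude, observe everything and send arbitrary messages.

Nothing is assumed about similarity between the losses. Put
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad F^*=1-\rho^2=\frac{4\kappa}{(\kappa+1)^2},\qquad \rho_0=\sqrt{\theta/K}=\sqrt{1-2F}.$$
We rescale losses and weights so that $\mu=1-\rho$, $L=1+\rho$ and $\|\nabla f_k(0)\|\le1$. Let $T_k(w)=w-\nabla f_k(w)$ be agent $k$'s model after one local step. The assumptions on $f_k$ then say that $T_k$ is $\rho$-Lipschitz and $\|T_k(0)\|\le1$. We call such a loss *admissible*.

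**Trimmed Mean with Clipped Increments.** Fix $\beta\in(0,1]$ and start at $w_0=0$. Round $t$ runs as follows.

1. Each agent $k$ is asked for $T_k(w_t)$.
2. The server projects the reply onto the ball of radius $\rho\|w_t-w_{t-1}\|$ around $u^k_{t-1}$, or onto the unit ball if $t=0$. The result is $u_t^k$.
3. In each dimension, it drops the $b$ largest and $b$ smallest entries of $u_t^1,\dots,u_t^K$ and averages the rest. This gives $m_t$, and it sets $w_{t+1}=\beta m_t$.

The trimmed mean is standard (Yin et al. 2018). Step 2 resembles the Lipschitz filter of Damaskinos et al. (2018) and the clipped gradient differences of Malinovsky et al. (2024).

**The Three Regimes.** In the lower bounds, a *protocol* is any randomized exchange of bits among the agents and the server, after which the server outputs $w$. Each agent knows its whole loss and has unlimited computing power. We fix $K$ and $b$, and the constants $c,C>0$ below depend only on them.

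**Theorem 1** (Breakdown Points) *Under Assumptions 1–3, the following hold.*

**(a) Easy.** *If $F<F^*/2$, the defense above with $\beta=1$ satisfies, for every $d$ and every attack,*
$$\|U_H(w_t)\|\le\frac1{\sqrt{1-2F}}\left(\frac{1-F^*}{1-2F}\right)^{t/2}.$$
*If $F\ge F^*/2$, a suitable $\beta$ gives $\|U_H(w_t)\|\le C(2F-F^*)+\varepsilon$ after $O(\varepsilon^{-1}\log\varepsilon^{-1})$ rounds.*

**(b) Hard.** *If $F>F^*/2$ and $d$ is large, then every protocol that communicates at most $2^{cd}$ bits has an instance on which*
$$\Pr\big[\|U_H(w)\|>c(2F-F^*)\big]\ \ge\ \frac{\gcd(K,b)}{K}-2^{-cd}.$$

**(c) Possible.** *If $F<F^*$, then for every $\varepsilon>0$ some deterministic protocol guarantees $\|U_H(w)\|\le\varepsilon$ against every attack. For fixed $\kappa$ and $\varepsilon$, it uses $2^{O(d)}$ bits.*

**(d) Impossible.** *If $F\ge F^*$ and $d\ge K$, then every protocol has an instance on which $\|U_H(w)\|\ge K^{-1/2}$ with probability at least $\gcd(K,b)/K$.*

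*In (b) and (d), the corrupt agents simply follow the protocol with admissible losses of their own.*

By (a) and (b), the smallest objection that can be guaranteed with subexponential communication is $\Theta(2F-F^*)$ for all $F>F^*/2$. Appendix A proves (a) and (c), Appendix B proves (d), and Appendix C proves (b).

## 4 Examples

**Location of the Thresholds.** The table solves $F=F^*/2$ and $F=F^*$ for $\kappa$. The fraction $1/10$ is the one used in the main RLR experiments.

| Corrupt fraction | Linear rate | Exponential cost | Impossible |
|---|---|---|---|
| $1/3$ | $\kappa<2+\sqrt3\approx3.7$ | strictly between | $\kappa\ge5+2\sqrt6\approx9.9$ |
| $1/10$ | $\kappa<9+4\sqrt5\approx17.9$ | strictly between | $\kappa\ge19+6\sqrt{10}\approx38.0$ |
| $F\to0$ | $\kappa$ below about $2/F$ | between | $\kappa$ above about $4/F$ |

**Origin of the Factor Two.** The vote forces a weight away from zero only if $K-b$ agents push it there. This keeps models bounded, so that a solution exists, when $\rho^2<(K-b)/K$. Finding a solution requires comparing the votes at two models, and two supermajorities may share only $K-2b$ agents. This gives a contraction only when $\rho^2<(K-2b)/K$.

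**Trusting a Random Agent.** The server could pick one agent at random and output its minimizer. This fails with probability at most $F$. When $b$ divides $K$, part (b) shows that above $F^*/2$ no subexponential protocol improves on this failure probability by more than $2^{-cd}$.

## 5 Discussion

The result also bears on non-i.i.d. training with no adversary. Take any threshold $0<\theta<K$ with the parity of $K$, and ask for a model at which no dimension has $(K+\theta)/2$ equal nonzero votes. This asks for zero objection from every set of $K-b$ agents, with $b=(K-\theta)/2$. The proofs show that an approximate solution is easy to find when $\theta/K>\rho^2$ and exponentially hard when $2\rho^2-1<\theta/K<\rho^2$. For smaller $\theta$, it may not exist.

One might want to exclude unanimous objections along other directions too. A Condorcet cycle rules this out already for directions with two nonzero entries, with $b=1$ and $\kappa=1$. Index the agents and $K$ coordinates cyclically. Let $f_k=\frac12\|w-p^k\|^2$, where $p^k_{i+1}-p^k_i$ equals one positive constant for all $i\ne k$. Every $w$ has an index with $w_{i+1}\le w_i$, and then all agents but $i$ gain by moving along $e_{i+1}-e_i$.

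The theorem is a worst-case statement about strongly convex losses and full gradients, and its constants are not optimized. The lower bounds carry over to every larger class of losses, but the upper bounds need not. A small objection removes backdoors stored in weights that the honest losses touch only through weight decay. It does not exclude backdoors in dimensions where honest agents disagree.

## 6 Conclusion

We located the corruption levels at which the goal of a per-dimension vote becomes exponentially expensive, and then impossible. Below the first level, a trimmed mean with one stored vector per agent is enough. Above it, no choice of learning rates, aggregation rule or local training avoids the cost.

## References

- Allouah, Guerraoui, Gupta, Pinot, Rizk. 2023. Robust distributed learning: tight error bounds and breakdown point under data heterogeneity. NeurIPS.
- Azagra, Le Gruyer, Mudarra. 2021. Kirszbraun's theorem via an explicit formula. Canad. Math. Bull.
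- Bernstein, Zhao, Azizzadenesheli, Anandkumar. 2019. signSGD with majority vote is communication efficient and fault tolerant. ICLR.
- Cambus, Melnyk. 2023. Centroid approximation with multidimensional approximate agreement protocols. arXiv:2306.12741.
- Damaskinos, El Mhamdi, Guerraoui, Patra, Taziki. 2018. Asynchronous Byzantine machine learning (the case of SGD). ICML.
- Ganor, Karthik C. S., Pálvölgyi. 2021. On communication complexity of fixed point computation. arXiv:1909.10958.
- Göös, Pitassi. 2014. Communication lower bounds via critical block sensitivity. STOC; arXiv:1311.2355.
- Göös, Rubinstein. 2018. Near-optimal communication lower bounds for approximate Nash equilibria. FOCS; arXiv:1805.06387.
- Hirsch, Papadimitriou, Vavasis. 1989. Exponential lower bounds for finding Brouwer fixed points. J. Complexity.
- Kramer. 1972. Sophisticated voting over multidimensional choice spaces. J. Math. Sociology.
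- Kuwaranancharoen, Sundaram. 2023. On the geometric convergence of Byzantine-resilient distributed optimization algorithms. arXiv:2305.10810.
- Liu, Gupta, Vaidya. 2021. Approximate Byzantine fault-tolerance in distributed optimization. arXiv:2101.09337.
- Malinovsky, Richtárik, Horváth, Gorbunov. 2024. Byzantine robustness and partial participation can be achieved at once: just clip gradient differences. NeurIPS.
- Ozdayi, Kantarcioglu, Gel. 2021. Defending against backdoors in federated learning with robust learning rate. AAAI.
- Shepsle. 1979. Institutional arrangements and equilibrium in multidimensional voting models. Amer. J. Political Science.
- Sherstov. 2013. Communication lower bounds using directional derivatives. STOC.
- Su, Vaidya. 2015. Byzantine multi-agent optimization: Part I. arXiv:1506.04681.
- Vaidya, Garg. 2013. Byzantine vector consensus in complete graphs. PODC.
- Wells. 1973. Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geometry.
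- Yin, Chen, Ramchandran, Bartlett. 2018. Byzantine-robust distributed learning: towards optimal statistical rates. ICML.

# Appendices

## A Proof of the Upper Bounds

### A.1 Preliminaries

Since $\nabla f_k(w)=w-T_k(w)$,
$$|U_H(w)_i|=\operatorname{dist}\big(w_i,\ \operatorname{conv}\{T_k(w)_i:k\in H\}\big).\tag{1}$$
If each $T_k(w)$ moves by at most $\nu$, the vector of these distances moves by at most $\sqrt K\nu$.

Write $x_{(1)}\le\dots\le x_{(K)}$ for the sorted entries of $x\in\mathbb R^K$, and let $\operatorname{TM}(x)=\theta^{-1}\sum_{j=1}^\theta x_{(b+j)}$. Sorting does not increase Euclidean distances, so Cauchy–Schwarz gives
$$|\operatorname{TM}(x)-\operatorname{TM}(x')|^2\le\|x-x'\|^2/\theta.\tag{2}$$
If $h_{(1)}\le\dots\le h_{(K-b)}$ are the honest entries, then $h_{(j)}\le x_{(b+j)}\le h_{(b+j)}$. Hence $\operatorname{TM}(x)$ lies in the honest range.

Match $x_{(b+j)}$ with $h_{(j)}$ if it is negative, and with $h_{(b+j)}$ otherwise. This matching is injective and does not decrease absolute values, so
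$$\operatorname{TM}(x)^2\le\theta^{-1}\sum_{k\in H}x_k^2.\tag{3}$$

### A.2 Proof of Theorem 1(a)

Suppose that $q:=\beta\rho/\rho_0\le1$. By induction, the projections never alter an honest reply. For every agent, honest or not, they enforce $\|u_t^k-u_{t-1}^k\|\le\rho\|w_t-w_{t-1}\|$. Summing (2) over dimensions gives
$$\|w_{t+1}-w_t\|\le q\|w_t-w_{t-1}\|,\qquad\|w_1\|\le1/\rho_0 .$$
By (3) and $\|T_k(w)\|\le1+\rho\|w\|$, with $m_{-1}=0$,
$$\|m_t\|\le\sqrt{1-F}\,\big(1/\rho_0+q\|m_{t-1}\|\big).$$
Hence $\|m_t\|\le2/(F\rho_0)$ for all $t$. Each entry of $m_t$ lies in the honest range, so (1) gives
$$\|U_H(w_t)\|\le\|w_t-m_t\|\le\|w_t-w_{t+1}\|+(1-\beta)\|m_t\|\le\frac{q^t+2(1-\beta)/F}{\rho_0}.$$
Note that $\rho^2-\rho_0^2=2F-F^*$. If this is negative, take $\beta=1$. Otherwise take $\beta=(1-\gamma)\rho_0/\rho$, with $\gamma$ a small multiple of $\varepsilon$. Then $q=1-\gamma$ and $1-\beta\le\gamma+(\rho-\rho_0)/\rho$, which gives the second claim. ∎

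Finite precision is harmless. Suppose that rounding puts each honest reply within $\nu$ of $T_k(w_t)$. Projections are nonexpansive, so induction gives $\|u_t^k-T_k(w_t)\|\le(t+1)\nu$. The bound then grows by $O(t\nu)$, and a round costs $O(d\log(d/\nu))$ bits.

### A.3 Proof of Theorem 1(c)

Here $\rho<\sqrt{1-F}$. Let $\mathcal B$ be the ball of radius $1/(\sqrt{1-F}-\rho)$ around the origin, and let $\nu=\varepsilon/(4\sqrt K)$. Each agent reports $T_k$ to accuracy $\nu$ on a $\nu$-net of $\mathcal B$. This takes $2^{O(d)}$ bits.

The server picks a $\rho$-Lipschitz map $\tilde T_k$ with $\|\tilde T_k(0)\|\le1$ that matches the report to accuracy $\nu$. If there is none, it takes $\tilde T_k=0$. For honest $k$, we have $\|\tilde T_k-T_k\|\le4\nu$ on $\mathcal B$.

Let $S(x)$ be the point of $[x_{(b+1)},x_{(K-b)}]$ nearest to $0$. It is continuous in $x$ and lies in the honest range. At least $K-b$ entries have absolute value at least $|S(x)|$, so $S(x)^2\le\|x\|^2/(K-b)$.

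Apply $S$ in each dimension to $\tilde T_1(w),\dots,\tilde T_K(w)$. The result has norm at most $(1+\rho\|w\|)/\sqrt{1-F}$, so this defines a continuous map of $\mathcal B$ into itself. The server outputs a fixed point, which exists by Brouwer's theorem. By (1), its objection has norm at most $4\sqrt K\nu=\varepsilon$. ∎

## B Proof of Impossibility

### B.1 Preliminaries

A protocol for $(K,b)$ yields one for $(K/g,b/g)$, where $g=\gcd(K,b)$, by letting each agent play $g$ identical agents. It therefore suffices to prove (b) and (d) with $1/K$ in place of $\gcd(K,b)/K$. Unused dimensions can always be padded with $\frac12w_i^2$.

Index the agents by $\mathbb Z_K$. For each $a\in\mathbb Z_K$, split them into
$$P_a=\{a+1,\dots,a+b\},\qquad M_a=P_{a+b},\qquad R_a=\mathbb Z_K\setminus(P_a\cup M_a).$$
Thus $|R_a|=\theta$. Let $H_a=\mathbb Z_K\setminus P_a$ and $u=K^{-1/2}(1,\dots,1)$, and write $\bar x$ for the mean of $x\in\mathbb R^K$.

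In both lower bounds, all agents follow the protocol with admissible losses. The output distribution is then the same whichever $H_a$ is the honest set.

### B.2 Proof of Theorem 1(d)

Let $o_k\in\mathbb R^K$ be the indicator of $\{a:k\in P_a\}$, scaled to unit length. Set
$$f_k(w)=\tfrac12\|w\|^2-\tfrac12\langle u,w\rangle^2+\tfrac12\langle o_k,w\rangle^2-\langle u,w\rangle .$$
Then $T_k(w)=(uu^\top-o_ko_k^\top)w+u$. The matrix has norm $\sqrt{1-\langle u,o_k\rangle^2}=\sqrt{1-F}\le\rho$, so $f_k$ is admissible.

Given $w$, let $a$ index a smallest entry. For every $k\in H_a$,
$$\partial_af_k(w)=w_a-\bar w-K^{-1/2}\le-K^{-1/2}.$$
Every output thus fails for some $H_a$. One of these $K$ sets therefore has failure probability at least $1/K$. ∎

## C Proof of the Communication Lower Bound

### C.1 Preliminaries

We use three known results.

**Fact 1** (Kirszbraun's theorem). A $\Lambda$-Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^{m'}$ has a $\Lambda$-Lipschitz extension to $\mathbb R^m$. By projecting, its values can be kept in any closed convex set that contains the original values.

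**Fact 2** (Wells 1973). Let $\phi:E\to\mathbb R$ and $G:E\to\mathbb R^m$ be given on $E\subseteq\mathbb R^m$. Suppose that, for all $x,x'\in E$,
$$\phi(x')\le\phi(x)+\tfrac12\langle G(x)+G(x'),x'-x\rangle+\tfrac\Lambda4\|x-x'\|^2-\tfrac1{4\Lambda}\|G(x)-G(x')\|^2 .$$
Then $\phi$ extends to a function on $\mathbb R^m$ whose gradient is $\Lambda$-Lipschitz and equals $G$ on $E$.

As observed by Azagra, Le Gruyer and Mudarra (2021), one may take $\phi(y,0)=0$ and $G(y,0)=(0,h(y))$ for any $\Lambda$-Lipschitz map $h$. This gives a function $\Phi(y,z)$ with $\Lambda$-Lipschitz gradient and
$$\nabla\Phi(y,0)=(0,h(y)).\tag{4}$$

For the third result, consider a *host* digraph $([N],E)$. A string $z\in\{0,1\}^E$ selects a subgraph. Vertex $1$ is a *solution* if its in- and out-degree in the subgraph are not $(0,1)$. Any other vertex is a solution if they are not $(1,1)$.

**Fact 3.** For each $K$ there are a finite set $\mathcal X$, a function $g:\mathcal X^K\to\{0,1\}$ and, for each $n$, a host digraph with $2^{O(n)}$ vertices and degree $O(1)$, with the following property. Let $X^1,\dots,X^K\in\mathcal X^E$ and $z_e=g(X_e^1,\dots,X_e^K)$. Suppose that player $j$ sees every input except $X^j$. Then the $K$ players must broadcast $2^{\Omega(n)}$ bits to find a solution with probability $3/4$.

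Indeed, Lemma 3 of Göös and Rubinstein (2018) gives hosts for which this search problem has critical block sensitivity $s=2^{\Omega(n)}$. Theorem 2 of Göös and Pitassi (2014) reduces $K$-party unique disjointness on $s$ elements to it. Sherstov (2013) bounds the cost of that problem below by $\Omega(\sqrt s/(2^KK))$.

Let $Q=[-D^{-1/2},D^{-1/2}]^D$. A *system* is a list of $\Lambda$-Lipschitz maps $h_0,\dots,h_K:\mathbb R^{(K+1)D}\to Q$. A point $y=(y^0,\dots,y^K)$ *solves it to accuracy $\sigma$* if $\|y^j-h_j(y)\|\le\sigma$ for all $j$. We first turn any system into convex losses, and then construct hard systems.

### C.2 Storing One Number

We store a number in $K$ copies, as $x\in\mathbb R^K$. On copy $a$, the agents of $P_a$ will pull up and those of $M_a$ will pull down. This leaves the decision to $R_a$, whose members all ask for nearly the mean $\bar x$. An arbitrarily weak extra force can then set the stored value.

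Let $s_k$ be the indicator of $\{a:k\in R_a\}$, scaled to unit length, so that $\langle u,s_k\rangle=\rho_0$. Put
$$\lambda_\pm=\sqrt{(1\pm\rho_0)/2},\qquad v_k^\pm=\frac{u\pm s_k}{2\lambda_\pm}.$$
The vectors $v_k^\pm$ are orthonormal, $u=\lambda_+v_k^++\lambda_-v_k^-$, and $\lambda_-<\lambda_+<1$.

Let $B=\sqrt K(K+1)$. Let $\chi$ clip a number to $[-B,B]$, and let $J$ be the even function with $J'=\chi$ and $J(0)=0$. Define
$$\psi_k(x)=\rho_0\big[J(\langle v_k^+,x\rangle)-J(\langle v_k^-,x\rangle)\big].$$
Its gradient is odd, $\rho_0$-Lipschitz and of norm at most $\sqrt2B$.

If $k\in R_a$, the $a$-th entry of $v_k^\pm$ is $\pm\lambda_\pm/\sqrt\theta$. Therefore
$$\partial_a\psi_k(x)=K^{-1/2}\big[\lambda_+\chi(\langle v_k^+,x\rangle)+\lambda_-\chi(\langle v_k^-,x\rangle)\big].$$
Without clipping, the two terms sum to $\bar x$, and each has absolute value at most $\lambda_+\|x\|_\infty$. Clipping multiplies each by a factor in $[0,1]$. So for $k\in R_a$,
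$$\partial_a\psi_k(x)\le\max(\bar x,\lambda_+\|x\|_\infty),\qquad\text{and}\qquad\partial_a\psi_k(x)=\bar x\ \text{ if }\|x\|\le B.\tag{5}$$

**Lemma 1.** *Let $0<\delta\le1/K$, $r\in[-1,1]$ and $j\in\mathbb Z_K$. Suppose that each $x_a$ is within $\alpha$ of*
$$\operatorname{conv}\{(1-\delta)\partial_a\psi_k(x)+\delta Kr\mathbf 1_{a=j}:k\in R_a\}.$$
*Then $|\bar x-r|\le(K+2)\alpha/\delta$ and $\max_{a,a'}|x_a-x_{a'}|\le C(\alpha+\delta)$.*

**Proof** Let $m=\|x\|_\infty$. Negating $x$ and $r$ if needed, assume that $x_a=m$ for some $a$. By (5),
$$m\le\alpha+K\delta+(1-\delta)\max(\bar x,\lambda_+m).\tag{6}$$
If $\bar x\ge\lambda_+m$, then $m-\bar x\le\alpha+K\delta$, so every entry is within $K(\alpha+K\delta)$ of $m$. Otherwise $m\le(\alpha+K\delta)/(1-\lambda_+)$. This proves the second claim.

Inequality (6) also gives $m\le K+\alpha/\delta$. If $\alpha>\delta$, then $|\bar x-r|\le m+1\le(K+2)\alpha/\delta$. If $\alpha\le\delta$, then $\|x\|\le B$, and (5) gives
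$$|x_a-(1-\delta)\bar x-\delta Kr\mathbf 1_{a=j}|\le\alpha\quad\text{for all }a.$$
Averaging over $a$ yields $\delta|\bar x-r|\le\alpha$. ∎

### C.3 From Systems to Convex Losses

In this subsection, constants may also depend on $\Lambda$. An index $j\in\{0,\dots,K\}$ is read modulo $K$ when it names a copy or a set $R_j$.

**Lemma 2.** *For every system and every $0<\delta\le c$, there are losses $f_k$ in dimension $K(K+1)D$ with the following properties.*

1. *$T_k$ is $(\rho_0+C\delta)$-Lipschitz, and $\|T_k(0)\|\le C$.*
2. *$f_k$ depends on $h_j$ only if $k\in R_j$.*
3. *If $\|U_{H_a}(w)\|\le\varepsilon\le\delta$ for all $a$, then a fixed linear image $y$ of $w$ solves the system to accuracy $C(\varepsilon/\delta+\delta)$.*

**Proof** The model $w$ consists of blocks $w^{j,a}\in\mathbb R^D$, for $0\le j\le K$ and $a\in\mathbb Z_K$. Put
$$y^j=\frac1K\sum_aw^{j,a},\qquad x^{j,i}=\sqrt D\,(w_i^{j,a})_{a}\in\mathbb R^K,$$
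$$p_k(x)=(1-\delta)\psi_k(x)+4B\sum_a(\mathbf 1_{k\in P_a}-\mathbf 1_{k\in M_a})x_a .$$
Let $\Phi_j$ be the function that (4) gives for $h_j$. Define
$$f_k(w)=\tfrac12\|w\|^2-\frac1D\sum_{j,i}p_k(x^{j,i})-\delta K\sum_{j:\,k\in R_j}\Phi_j\big(y,\ w^{j,j}-w^{j,k-1}\big).$$

The terms of the first sum use disjoint coordinates, so together they contribute a $\rho_0$-Lipschitz map to $T_k$. The second sum contributes a $C\delta$-Lipschitz map. At $w=0$, these contributions have norms at most $4B\sqrt{K(K+1)}$ and $C\delta$. This proves property 1, and property 2 is immediate.

For property 3, let $Z=\max_{j,a,a'}\|w^{j,a}-w^{j,a'}\|$. In the formula for $T_k(w)$, replace each gradient $\nabla\Phi_j(y,\cdot)$ by $\nabla\Phi_j(y,0)=(0,h_j(y))$. Call the resulting vector $\hat T_k$. Then $\|\hat T_k-T_k(w)\|\le C\delta Z$.

Fix $j$ and $i$, and write $x=x^{j,i}$ and $r=\sqrt D\,h_j(y)_i\in[-1,1]$. The $(j,a,i)$ entry of $\sqrt D\,\hat T_k$ is
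$$(1-\delta)\partial_a\psi_k(x)+\delta Kr\,\mathbf 1_{k\in R_j}(\mathbf 1_{a=j}-\mathbf 1_{a=k-1})+4B(\mathbf 1_{k\in P_a}-\mathbf 1_{k\in M_a}).$$
If $k\in R_a$, then $a\ne k-1$, because $k\in P_{k-1}$. For these agents, the entry is exactly the expression in Lemma 1.

The first two terms together have absolute value at most $\sqrt2B+1\le2B$. So the entries of $P_a$ lie above those of $R_a$, and the entries of $M_a$ lie below. The maximum over $H_a$ and the minimum over $H_{a+b}$ are therefore both attained in $R_a$.

Let $\alpha_{j,i}$ be the least $\alpha$ for which $x^{j,i}$ meets the hypothesis of Lemma 1. The previous paragraph and (1) give
$$\Big(\frac1D\sum_{j,i}\alpha_{j,i}^2\Big)^{1/2}\le C(\varepsilon+\delta Z).$$
The second claim of Lemma 1 now yields $Z\le C(\varepsilon+\delta Z+\delta)$. For small $\delta$, this forces $Z\le C\delta$. The first claim then yields $\|y^j-h_j(y)\|\le C(\varepsilon+\delta^2)/\delta$. ∎

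### C.4 A Hard System

The next construction adapts the path-following maps of Hirsch, Papadimitriou and Vavasis (1989). Splitting a locally defined map by Lipschitz extension follows the two-party argument of Ganor, Karthik and Pálvölgyi (2021).

**Lemma 3.** *There are constants $\Lambda,\sigma>0$, depending only on $K$, such that each input $X$ of Fact 3 defines a system with $D=O(n)$ and the following properties.*

1. *$h_0$ does not depend on $X$, and for $j\ge1$, $h_j$ depends only on $X^j$.*
2. *From any $y$ that solves the system to accuracy $\sigma$, one can name, without knowing $X$, a host vertex that is a solution or is adjacent to one.*

**Proof** *Step 1: a graph of paths and cycles.* Let $V=[N]\times\{1,2,3\}$. The graph $\Gamma$ on $V$ has all edges $(v,1)\to(v,2)\to(v,3)$. It also has $(v,3)\to(v',1)$ whenever $z$ selects $v\to v'$ and neither endpoint is a solution.

Then $\Gamma$ is a disjoint union of paths and of cycles of length at least 3, and $o=(1,1)$ is a source. If $(v,3)$ is a sink, or $(v,1)\ne o$ is a source, then $v$ or a host neighbor of $v$ is a solution.

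Draw $\Gamma$ in the probability simplex $\mathcal S\subset\mathbb R^V$, with vertices at the basis vectors and straight edges. Points at path distance $\ell$, counted in edges, have Euclidean distance between $\min(\ell,1)/2$ and $2\min(\ell,1)$. For $p\in\Gamma$ and $|s|\le1$, let $p\oplus s$ be the point $s$ edges further along, stopping at the end of a path. This operation is $O(1)$-Lipschitz in $(p,s)$.

*Step 2: a map on the simplex.* Let $\tau=1/100$. For $\pi\in\mathcal S$, put $\omega=\operatorname{dist}(\pi,\Gamma)/\tau$. When $\omega\le1$, the entrywise positive part $(\pi-\tau)^+$ is supported on one edge of $\Gamma$ and has mass at least $1-4\tau$. Normalizing it gives a point $p\in\Gamma$ that is $O(1)$-Lipschitz in $\pi$ and satisfies $\|p-\pi\|\le9\tau$. Define
$$G_z(\pi)=\begin{cases}p\oplus(1-4\omega)&\omega\le\frac12,\\(2-2\omega)\,\big(p\oplus(-1)\big)+(2\omega-1)e_o&\frac12\le\omega\le1,\\e_o&\omega\ge1.\end{cases}$$
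The pieces agree where they meet and $\mathcal S$ is convex, so $G_z$ is $O(1)$-Lipschitz. Its values lie in $\mathcal S$ and have at most three nonzero entries.

Suppose that $\|\pi-G_z(\pi)\|\le\tau/16$. Then $G_z(\pi)\in\Gamma$ forces $\omega\le1/16$, which rules out $\omega\ge1$. Hence $p$ is defined and $\|G_z(\pi)-p\|\le10\tau$. Two cases remain.

- Let $\omega\le1/2$. Then $\omega\le1/16$, so $p$ is told to advance by at least $3/4$ of an edge. Completing this move would displace it by at least $3/8>10\tau$. It therefore stops at a sink, and that sink carries the largest entry of $\pi$.
- Let $1/2<\omega<1$. Write $p=(1-s)e_\nu+se_{\nu'}$, where $\nu'$ follows $\nu$ and $0\le s<1$, with $s=0$ if $\nu$ is a sink. Suppose that $\nu$ has a predecessor. Then $\nu,\nu'\ne o$, so $G_z(\pi)_\nu\le s$ and $G_z(\pi)_{\nu'}=0$. This gives $\|G_z(\pi)-p\|\ge\max(s,1-2s)\ge1/3$, a contradiction. So $\nu$ is a source. It is not $o$, since that would give $G_z(\pi)=e_o\in\Gamma$. The largest entry of $\pi$ is at $\nu$ or $\nu'$, and these belong to the same host vertex.

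In both cases, the largest entry of $\pi$ names a host vertex that is a solution or is adjacent to one.

The map is also local. Let $E(v)$ be the $O(1)$ host edges that touch $v$ or a neighbor of $v$. If all entries of $\pi$ are below $0.4$, then $G_z(\pi)=e_o$. If $\pi_{(v,i)}\ge0.4$, then $G_z(\pi)$ depends only on the restriction of $z$ to $E(v)$.

*Step 3: compression.* By Hoeffding's inequality and a union bound, for some $D=O(n)$ there is a matrix $A\in\{\pm D^{-1/2}\}^{D\times V}$ whose distinct columns have inner products in $[-0.1,0.1]$. On vectors with at most six nonzero entries, $A$ changes norms by a factor between $1/2$ and $2$. It also maps the unit $\ell_1$ ball into $Q$.

By Fact 1, there is a 2-Lipschitz map $\Psi:\mathbb R^D\to\mathcal S$ with $\Psi(A\pi)=\pi$ for every $\pi\in\mathcal S$ with at most three nonzero entries. The map $\gamma_X=A\circ G_z\circ\Psi$ is $O(1)$-Lipschitz. For $\pi=\Psi(y^0)$,
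$$\|\pi-G_z(\pi)\|\le2\|y^0-\gamma_X(y^0)\|.\tag{7}$$

*Step 4: splitting the input.* Encode the restriction of $X^j$ to $E(v)$ injectively as a number $\xi_{j,v}\in\{1/W,2/W,\dots,1\}$, where $W$ depends only on $K$. Define
$$\ell_j^X(y^0)=A\sum_{(v,i)\in V}\xi_{j,v}\big(\Psi(y^0)_{(v,i)}-\tfrac14\big)^+e_{(v,i)} .$$
At most three terms are nonzero, so $\ell_j^X$ is 4-Lipschitz with values in $Q$. Write $\ell^X=(\ell_1^X,\dots,\ell_K^X)$. For any two inputs,
$$\|\gamma_X(y^0)-\gamma_{X'}(y^0)\|\le C\|\ell^X(y^0)-\ell^{X'}(y^0)\|.$$
Indeed, the left side is at most 2. If it is nonzero, locality gives an entry $\Psi(y^0)_{(v,i)}\ge0.4$ and an index $j$ at which $\xi_{j,v}$ differs between the inputs. The norm on the right is then at least $0.15/(2W)$.

By the triangle inequality, the assignment $(y^0,\ell^X(y^0))\mapsto\gamma_X(y^0)$, taken over all $y^0$ and all $X$, is well defined and $O(1)$-Lipschitz. Let $h_0$ be an extension with values in $Q$, given by Fact 1. For $j\ge1$, let $h_j(y)=\ell_j^X(y^0)$.

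If $y$ solves this system to accuracy $\sigma$, then $\|y^0-\gamma_X(y^0)\|\le(1+\Lambda\sqrt K)\sigma$. For small enough $\sigma$, (7) and Step 2 finish the proof. ∎

### C.5 Proof of Theorem 1(b)

Here $\rho>\rho_0$, and $\rho-\rho_0\ge(2F-F^*)/2$. Choose $n=\Theta(d)$ so that $K(K+1)D\le d$. Apply Lemma 2 to the system of Lemma 3, with
$$\delta=c_1(\rho-\rho_0),\qquad\varepsilon=c_1\delta .$$
For a small constant $c_1$, every $T_k$ is $\rho$-Lipschitz, and the accuracy in Lemma 2 is at most $\sigma$. Replacing $f_k(w)$ by $C^{-2}f_k(Cw)$ makes the losses admissible and divides objections by $C$. So any model whose objection has norm at most $c(2F-F^*)$ for all $K$ sets $H_a$ names a host vertex $v$ as in Lemma 3.

Suppose that a protocol uses at most $2^{cd}$ bits and fails with probability below $1/K-2^{-cd}$ on every instance. The players of Fact 3 simulate it as follows. Player $j$ acts as agent $j+1$, whose loss does not depend on $X^j$ because $j+1\notin R_j$. All messages are broadcast, so with public coins everyone can simulate the server.

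By a union bound, the output is good for all $K$ sets $H_a$ with probability at least $2^{-cd}$. The players then announce the $O(1)$ symbols on $E(v)$ and check whether $v$ or one of its neighbors is a solution. With $O(2^{cd})$ independent repetitions, they find a solution with probability $3/4$, using $O(2^{2cd})$ bits. For small $c$ and large $d$, this contradicts Fact 3. ∎

**Remark: Sharpness.** The storage functions $\psi_k$ use exactly the Lipschitz constant $\rho_0$ at which the trimmed mean stops contracting. The hard system adds only $O(\delta)$, and $\delta$ can be arbitrarily small. This is why the upper and lower bounds meet at $F^*/2$.
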